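\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{mathrsfs}

\numberwithin{equation}{section}

\newtheorem{con}{Convention}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\finish}{\begin{flushright}$\square$\end{flushright}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A short proof of the anomalous singularity for the vector Dyson equation with a staircase profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\begin{center}
\textbf{Abstract}
\end{center}
Let $S$ be a symmetric $n\times n$ matrix with non-negative entries, which vanish below the anti-diagonal and are positive on it and immediately above it. Kolupaiev proved that the $k$-th component of the solution of $-1/m=z+Sm$ is asymptotic to a non-zero multiple of $z^{1-\frac{2k}{n+1}}$ as $z\to0$ in the upper half-plane. We give a short proof of this theorem. One identity bounds all components from both sides on the imaginary axis, and the Puiseux expansion of $m$ turns these bounds into limits. The same argument treats non-constant $N\times N$ blocks, each of which is zero or has all entries of order $1/N$, with constants independent of $N$.

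}

\section{Set-up and main results.}

Let $H$ be a Hermitian random matrix whose entries are centered and independent up to symmetry, and let $S=(s_{j,k})$ be the matrix of their variances. The deterministic approximation to the diagonal of $(H-z)^{-1}$ is given by the vector Dyson equation
\begin{equation}
-\frac1m=z+Sm .
\label{VDE}
\end{equation}
Here $z$ belongs to the upper half-plane $\mathbb H$, products and quotients of vectors are entrywise, and scalars are identified with constant vectors. We quote only one fact about this equation \cite[Theorem 2.1]{AEK}: \emph{for any symmetric $d\times d$ matrix $S$ with non-negative entries and any $z\in\mathbb H$, there is exactly one solution $m(z)\in\mathbb H^d$, and it is holomorphic in $z$.} The self-consistent density of states is
\begin{equation}
\rho(E)=\lim_{\eta\searrow0}\frac1{\pi d}\sum_{k=1}^d\operatorname{Im}m_k(E+i\eta).
\end{equation}
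We study $m$ and $\rho$ near zero for the following staircase profiles.

\begin{assump}\label{assump_S}
$S$ is a symmetric $n\times n$ matrix with non-negative entries, and
\begin{equation*}
s_{j,k}>0\quad\text{if}\quad j+k\in\{n,n+1\},\qquad s_{j,k}=0\quad\text{if}\quad j+k>n+1 .
\end{equation*}
\end{assump}

\begin{con}
Limits $z\to0$ are taken in $\mathbb H$, with no restriction on the direction of approach. Powers are principal branches. We abbreviate
\begin{equation*}
k':=n+1-k,\qquad \alpha_k:=1-\frac{2k}{n+1}.
\end{equation*}
\end{con}

\begin{defin}\label{def_sim}
Fix $n$ and two numbers $0<\mathfrak c\le\mathfrak C$, which will bound the non-zero entries of the profile. The letter $C$ denotes positive constants depending only on $n,\mathfrak c,\mathfrak C$. We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if $a\lesssim b\lesssim a$.
\end{defin}

Our purpose is to give a simple proof of the following results of Kolupaiev \cite{Kol}.

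\begin{theorem}\label{t_main}
If $S$ satisfies Assumption \ref{assump_S}, then there are $c_1,\ldots,c_n>0$ such that
\begin{equation}
\lim_{z\to0}m_k(z)z^{-\alpha_k}=c_ke^{i\frac{\pi k}{n+1}},\qquad 1\le k\le n .
\label{f_main}
\end{equation}
\end{theorem}

\begin{cor}\label{cor_main}
In the setting of Theorem \ref{t_main},
\begin{equation}
\lim_{E\to0}\rho(E)|E|^{\frac{n-1}{n+1}}=\frac{c_n}{\pi n}\sin\frac{\pi}{n+1}>0 .
\label{f_rho}
\end{equation}
\end{cor}

The sign of the exponent is misprinted in \cite[Corollary 1.4]{Kol}. Formula \eqref{f_rho} agrees with the abstract of that paper.

\begin{theorem}\label{t_block}\emph{(Non-constant block case.)}
Let $\mathcal S=(\mathcal S^{j,k})_{j,k=1}^n$ be a symmetric matrix made of $N\times N$ blocks, such that
\begin{enumerate}
\item each block is zero or has all its entries in $[\mathfrak c/N,\mathfrak C/N]$;
\item $\mathcal S^{j,k}\ne0$ if $j+k\in\{n,n+1\}$, and $\mathcal S^{j,k}=0$ if $j+k>n+1$.
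\end{enumerate}
Split the corresponding solution of \eqref{VDE} as $m=(m^{[1]},\ldots,m^{[n]})$ with $m^{[k]}\in\mathbb H^N$. Then for $1\le k\le n$ and $1\le\nu\le N$ there are positive numbers $c^{[k]}_\nu\sim1$ such that
\begin{equation}
\lim_{z\to0}m^{[k]}_\nu(z)z^{-\alpha_k}=c^{[k]}_\nu e^{i\frac{\pi k}{n+1}} .
\label{f_block}
\end{equation}
In particular, $\arg\big(m^{[k]}_\nu(z)z^{-\alpha_k}\big)\to\frac{\pi k}{n+1}$, and in some neighbourhood $U$ of zero in $\mathbb H$
\begin{equation}
\mathscr C_1<|m^{[k]}_\nu(z)|\,|z|^{-\alpha_k}<\mathscr C_2
\label{f_block_abs}
\end{equation}
for all $k,\nu$, where $\mathscr C_1,\mathscr C_2>0$ depend only on $n,\mathfrak c,\mathfrak C$.
\end{theorem}

Here, as in \cite{Kol}, nothing is claimed about the size of $U$. The following complement makes it uniform as well. It is not used in the proofs of the three results above.

\begin{prop}\label{prop_uniform}
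Under the assumptions of Theorem \ref{t_block} one can take $U=\{z\in\mathbb H:|z|<r\}$, with $r>0$ depending only on $n,\mathfrak c,\mathfrak C$. For $z\in U$ and all $k,\nu$,
\begin{equation*}
\Big|m^{[k]}_\nu(z)z^{-\alpha_k}-c^{[k]}_\nu e^{i\frac{\pi k}{n+1}}\Big|\lesssim|z|^{\frac2{n+1}} .
\end{equation*}
\end{prop}

We know of two earlier proofs of Theorem \ref{t_main}. The proof in \cite{Kol} orders the components along subsequences by a combinatorial lemma and aligns their phases by the Perron--Frobenius theorem. It then solves limiting systems for the moduli and the arguments, and removes an auxiliary hypothesis by a connectedness argument. Kr\"uger and Renfrew \cite{KR} independently treated all zero patterns, without tracking the dependence on the size of the matrix. They obtain the orders of magnitude on the imaginary axis from a variational bound, differences of complementary equations and a min-max averaging problem \cite[Proposition 3.2]{KR}. A stability analysis of the rescaled equation at its degenerate point then gives the limits \cite[Proposition 4.1]{KR}.

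In our proof the ordering of the components and their exact orders of magnitude are read off at once from the identity \eqref{f_identity}. No limiting system has to be solved, and no analysis of phases or of stability at zero is needed.

The closest work in method is that of Kargin \cite{Kar}, who finds the asymptotics at zero of the density of a regular Hermitian pencil in two free semicircular variables. He uses the convexity of the Dyson functional along $s\mapsto\exp(s\log X)$, where $X$ is the rescaled solution, and leaves the imaginary axis by a Puiseux expansion. His theorem concerns the trace of the solution rather than its components, but we follow the same two-step plan. Our identity says that the functional of \cite[Section 6.2]{AEK} is stationary along such a path. Our Section \ref{sec_puiseux} corresponds to \cite[Proposition 2.2 and Lemma 2.8]{Kar}, and algebraicity for such equations was proved earlier by Anderson and Zeitouni \cite{AZ}. Treating the spectral parameter as a zeroth component is a device of both \cite{Kol} and \cite{KR}. What we add is the term-by-term use of \eqref{f_identity}. It bounds every component from both sides, and is uniform enough to give Theorem \ref{t_block} by averaging.

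Sections \ref{sec_axis} to \ref{sec_proof} prove Theorem \ref{t_main} and Corollary \ref{cor_main}. Non-constant blocks are treated in Section \ref{sec_block}.

\section{Behaviour of the solution of (\ref{VDE}) on the imaginary axis.}\label{sec_axis}

For $\eta>0$ the vector $-\overline{m(i\eta)}$ also solves \eqref{VDE} at $z=i\eta$. By uniqueness, $m(i\eta)=iv$, where $v$ has positive entries and
\begin{equation}
\frac1v=\eta+Sv .
\label{VDE_real}
\end{equation}
This holds for any symmetric $S$ with non-negative entries. The staircase structure enters through the next statement.

\begin{prop}\label{prop_axis}
Let $S$ satisfy Assumption \ref{assump_S} and have all non-zero entries in $[\mathfrak c,\mathfrak C]$. If $0<\eta\le1$ and $v\in(0,\infty)^n$ solves \eqref{VDE_real}, then $v_k\sim\eta^{\alpha_k}$ for $1\le k\le n$.
\end{prop}

\textbf{Proof of Proposition \ref{prop_axis}:} Put $\varepsilon:=\eta^{\frac2{n+1}}\le1$, $x_0:=1$, $t_{0,0}:=0$, and for $1\le k,j\le n$
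\begin{equation*}
x_k:=\sqrt{s_{k,k'}}\,\eta^{-\alpha_k}v_k,\qquad
t_{k,j}:=\frac{s_{k,j}}{\sqrt{s_{k,k'}s_{j,j'}}},\qquad
t_{k,0}=t_{0,k}:=\frac1{\sqrt{s_{k,k'}}} .
\end{equation*}
We have to show that $x_k\sim1$. The array $t$ is symmetric, with $0\le t_{k,j}\lesssim1$ and $t_{k,k'}=1$. Moreover, $t_{k,j}\sim1$ whenever $k+j=n$. Since $\eta=\eta^{\alpha_0}$ and $\eta^{\alpha_k+\alpha_j}=\varepsilon^{n+1-k-j}$, the $k$-th equation of \eqref{VDE_real}, multiplied by $v_k$, reads
\begin{equation*}
x_kx_{k'}-1+\sum_{j=0}^{n-k}\varepsilon^{n+1-k-j}\,t_{k,j}\,x_kx_j=0,\qquad 1\le k\le n .
\end{equation*}
Multiply it by $2\log x_k$ and sum over $k$. As $\log x_0=0$, we may include $k=0$ in the double sum. Symmetrizing under $k\leftrightarrow k'$ in the first sum and under $k\leftrightarrow j$ in the second, we get
\begin{equation}
\sum_{k=1}^n(x_kx_{k'}-1)\log(x_kx_{k'})
+\sum_{\substack{k,j\ge0\\ k+j\le n}}\varepsilon^{n+1-k-j}\,t_{k,j}\,x_kx_j\log(x_kx_j)=0 .
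\label{f_identity}
\end{equation}

For $y>0$ we have $(y-1)\log y\ge0$ and $y\log y\ge-1$. So every summand in \eqref{f_identity} is at least $-C\varepsilon$. The summands add up to zero and their number depends only on $n$. Hence every summand is also at most $C\varepsilon$, with a larger $C$.

Apply this to the first sum. Since $(y-1)\log y\to\infty$ as $y\to0$, we obtain
\begin{equation*}
x_kx_{k'}\gtrsim1,\qquad 1\le k\le n .
\end{equation*}
Apply it to the summands with $k+j=n$. Their coefficients are of order $\varepsilon$, so $x_kx_j\log(x_kx_j)\le C$, and therefore
\begin{equation*}
x_kx_{n-k}\lesssim1,\qquad 0\le k\le n .
\end{equation*}
As $(k-1)+k'=n$, the two bounds give
\begin{equation*}
\frac{x_{k-1}}{x_k}=\frac{x_{k-1}x_{k'}}{x_kx_{k'}}\lesssim1\quad(1\le k\le n),\qquad x_n=x_nx_0\lesssim1 .
\end{equation*}
Thus $1=x_0\lesssim x_1\lesssim\ldots\lesssim x_n\lesssim1$.
\finish

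\section{From the imaginary axis to the upper half-plane.}\label{sec_puiseux}

In this section $S$ is any symmetric $d\times d$ matrix with non-negative entries, and $f$ is one of the components of $m$. The next lemma is known, see \cite{AZ,Kar}. We include its proof, whose second step is the classical argument for Puiseux expansions \cite[Chapter 8]{Ahl}.

\begin{lemma}\label{l_puiseux}
There are $q\in\mathbb N$, $\beta\in\mathbb Q$ and a function $g$, holomorphic near zero with $g(0)\ne0$, such that
\begin{equation}
f(z)=z^\beta g(z^{1/q})\qquad\text{for all sufficiently small } z\in\mathbb H .
\label{f_puiseux}
\end{equation}
\end{lemma}

\textbf{Proof of Lemma \ref{l_puiseux}:}

\textbf{Step 1. $f$ is algebraic over $\mathbb C(z)$.} Suppose it is not. Consider the field $L=\mathbb C(z,m_1,\ldots,m_d)$ of meromorphic functions on $\mathbb H$, and include $f$ in a transcendence basis of $L$ over $\mathbb C(z)$. In characteristic zero, derivations extend to finite field extensions \cite[Chapter VIII, \S5]{Lang}. So $\partial/\partial f$ extends to a derivation $D$ of $L$ which vanishes on $\mathbb C(z)$ and satisfies $Df=1$. Applying $D$ to \eqref{VDE} gives
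\begin{equation*}
\big(I-\diag(m^2)S\big)Dm=0 .
\end{equation*}
The imaginary part of \eqref{VDE} shows that $|m_k|\le1/\operatorname{Im}z$. The determinant of this linear system therefore tends to $1$ as $\operatorname{Im}z\to\infty$, so it is a non-zero element of $L$. Hence $Dm=0$, which contradicts $Df=1$.

\textbf{Step 2. Expansion at zero.} Let $P(z,f(z))=0$, where $P(z,y)$ is an irreducible polynomial of degree $p\ge1$ in $y$. Its leading coefficient and discriminant in $y$ do not vanish in a small punctured disc around $z=0$. The $p$ roots can be continued analytically along every path in this disc, and a loop around zero permutes them. Take $q=p!$. Then $f(\zeta^q)$, defined at first for $0<\arg\zeta<\pi/q$, continues to a single-valued holomorphic function in a punctured disc around $\zeta=0$. The roots of $P(z,\cdot)$ are bounded by a power of $1/|z|$, so this function has at most a pole at zero. It is not identically zero, so it equals $\zeta^lg(\zeta)$ with $l\in\mathbb Z$ and $g(0)\ne0$. This is \eqref{f_puiseux} with $\beta=l/q$.
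\finish

\begin{cor}\label{cor_transfer}
Let $\alpha\in\mathbb R$ and $0<A\le B$. If $A\le|f(i\eta)|\,\eta^{-\alpha}\le B$ for $0<\eta\le1$, then $\beta=\alpha$ in \eqref{f_puiseux}, and for some $a\in[A,B]$
\begin{equation*}
\lim_{z\to0}f(z)z^{-\alpha}=a\,e^{i\frac{\pi(1-\alpha)}2} .
\end{equation*}
\end{cor}

\textbf{Proof of Corollary \ref{cor_transfer}:} Since $g(0)\ne0$, the two-sided bound forces $\beta=\alpha$. So the limit exists and equals $g(0)$. We compute it on the imaginary axis, where $f(i\eta)=i|f(i\eta)|$ and hence
\begin{equation*}
f(i\eta)(i\eta)^{-\alpha}=|f(i\eta)|\,\eta^{-\alpha}\,e^{i\frac{\pi(1-\alpha)}2} .
\end{equation*}
\finish

\section{Completion of the proof of Theorem \ref{t_main}.}\label{sec_proof}

\textbf{Proof of Theorem \ref{t_main}:} Let $\mathfrak c$ and $\mathfrak C$ be the smallest and the largest non-zero entry of $S$. By Proposition \ref{prop_axis}, Corollary \ref{cor_transfer} applies to $f=m_k$ with $\alpha=\alpha_k$. Since $\frac{1-\alpha_k}2=\frac k{n+1}$, it gives \eqref{f_main}.
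\finish

\textbf{Proof of Corollary \ref{cor_main}:} The right-hand side of \eqref{f_puiseux} extends continuously to small real $E\ne0$. Thus, as $E\to0$,
\begin{equation*}
m_k(E+i0)=(c_k+o(1))\,|E|^{\alpha_k}\,e^{i\left(\frac{\pi k}{n+1}+\alpha_k\arg E\right)},\qquad \arg E\in\{0,\pi\} .
\end{equation*}
The term $k=n$ dominates, and $\alpha_n=-\frac{n-1}{n+1}$. Its limiting phase is $\frac{\pi n}{n+1}$ for $E>0$ and $\frac\pi{n+1}$ for $E<0$. These two angles have the same sine, and \eqref{f_rho} follows.
\finish

\section{Non-constant block case.}\label{sec_block}

For $u\in\mathbb C^N$ we write $\langle u\rangle:=\frac1N\sum_{\nu=1}^Nu_\nu$.

\subsection{Reduction to Proposition \ref{prop_axis}.}

Following \cite[Section 7]{Kol}, we average the equations over each block. We do so only on the imaginary axis, where the result is again an equation of the form \eqref{VDE_real}.

\medskip
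\textbf{Proof of Theorem \ref{t_block}:} Fix $0<\eta\le1$, write $m(i\eta)=iv$, and set
\begin{equation*}
V_k:=\langle v^{[k]}\rangle,\qquad
\hat s_{k,j}:=\frac{\langle v^{[k]}\,\mathcal S^{k,j}v^{[j]}\rangle}{V_kV_j} .
\end{equation*}
Averaging $1=\eta v+v\,\mathcal Sv$ over each block gives $1/V=\eta+\hat SV$. The matrix $\hat S=(\hat s_{k,j})$ is symmetric. Its entry $\hat s_{k,j}$ is zero if $\mathcal S^{k,j}=0$ and lies in $[\mathfrak c,\mathfrak C]$ otherwise. Although $\hat S$ depends on $\eta$, Proposition \ref{prop_axis} concerns a single value of $\eta$, so it yields $V_k\sim\eta^{\alpha_k}$.

The last non-zero block in the $k$-th row is $\mathcal S^{k,k'}$, and $1>\alpha_1>\ldots>\alpha_n$. Therefore
\begin{equation*}
\frac1{v^{[k]}_\nu}=\eta+\sum_{j=1}^n\big(\mathcal S^{k,j}v^{[j]}\big)_\nu
\sim\eta+\sum_{j:\ \mathcal S^{k,j}\ne0}V_j\sim\eta^{\alpha_{k'}}=\eta^{-\alpha_k} .
\end{equation*}
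Now Corollary \ref{cor_transfer} gives \eqref{f_block} with $c^{[k]}_\nu\sim1$. The remaining claims follow, since there are finitely many components.
\finish

\subsection{Uniformity of the neighbourhood.}

The proofs of the results of \cite{Kol} are now complete. For Proposition \ref{prop_uniform} we linearize around the limit just found and subtract complementary equations. This is a version of the stability analysis in \cite[Section 4]{KR} with constants independent of $N$. Below, $\|\cdot\|$ is the maximum norm, and the constants in $O(\cdot)$ depend only on $n,\mathfrak c,\mathfrak C$.

\medskip
\textbf{Proof of Proposition \ref{prop_uniform}:} Put $w:=-iz$ and $\varepsilon:=w^{\frac2{n+1}}$. Define $h_k(z)\in\mathbb C^N$ by
\begin{equation*}
m^{[k]}=iw^{\alpha_k}c^{[k]}(1+h_k),\qquad 1\le k\le n .
\end{equation*}
Since $iw^{\alpha_k}=e^{i\frac{\pi k}{n+1}}z^{\alpha_k}$, Theorem \ref{t_block} says that $h=(h_1,\ldots,h_n)\to0$ as $z\to0$. Set $h_0:=0$, $c^{[0]}:=1$, $\mathcal S^{k,0}=\mathcal S^{0,k}:=I$ and
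\begin{equation*}
T^{k,j}:=\diag(c^{[k]})\,\mathcal S^{k,j}\diag(c^{[j]}) .
\end{equation*}
These matrices have row sums $O(1)$, and $T^{j,k}$ is the transpose of $T^{k,j}$. Equation \eqref{VDE} becomes
\begin{equation}
1=\sum_{j=0}^{k'}\varepsilon^{k'-j}(1+h_k)\,T^{k,j}(1+h_j),\qquad 1\le k\le n .
\label{f_h}
\end{equation}
For $0\le k\le n$ let $b_k(h):=\langle(1+h_k)\,T^{k,n-k}(1+h_{n-k})\rangle$, so that $b_k=b_{n-k}$.

Suppose that $|z|\le1$ and $\|h\|\le1$. Subtract the averages of \eqref{f_h} for $k$ and for $k'$. The terms without a factor $\varepsilon$ cancel, and division by $\varepsilon$ gives
\begin{equation}
b_k(h)-b_{k-1}(h)=O(|\varepsilon|),\qquad 1\le k\le n .
\label{f_b}
\end{equation}
Letting $z\to0$ in \eqref{f_b} shows that all $b_k(0)$ equal $b:=\langle c^{[n]}\rangle\sim1$. Letting $z\to0$ in \eqref{f_h} shows that the matrices $T^{k,k'}$ are doubly stochastic. Their entries are at least $\gamma/N$ for some $\gamma\sim1$.

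Put $\theta:=|\varepsilon|+\|h\|^2$, and write $h_k=\lambda_k+u_k$ with $\lambda_k:=\langle h_k\rangle$. By \eqref{f_h} we have $h_k+T^{k,k'}h_{k'}=O(\theta)$. Separating the average, we get
\begin{equation*}
\lambda_k+\lambda_{k'}=O(\theta),\qquad u_k+T^{k,k'}u_{k'}=O(\theta) .
\end{equation*}
Subtracting $\gamma/N$ from all entries of $T^{k,k'}$ does not change $T^{k,k'}u_{k'}$, so $\|T^{k,k'}u_{k'}\|\le(1-\gamma)\|u_{k'}\|$. Hence $\max_k\|u_k\|=O(\theta)$. With $\lambda_0=\lambda_{n+1}=0$, it follows that for $0\le k\le n$
\begin{equation*}
b_k(h)=b\,(1+\lambda_k+\lambda_{n-k})+O(\theta)=b\,(1+\lambda_k-\lambda_{k+1})+O(\theta) .
\end{equation*}
By \eqref{f_b}, the differences $\lambda_k-\lambda_{k+1}$ agree up to $O(\theta)$. Their sum is zero, so each of them is $O(\theta)$, and so is each $\lambda_k$. We have shown that, for some $K\ge1$ depending only on $n,\mathfrak c,\mathfrak C$,
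\begin{equation}
\|h\|\le K\big(|\varepsilon|+\|h\|^2\big)\qquad\text{whenever } |z|\le1 \text{ and } \|h\|\le1 .
\label{f_boot}
\end{equation}

Let $U$ be the half-disc on which $|\varepsilon|<\frac1{4K^2}$. There \eqref{f_boot} excludes the value $\|h\|=\frac1{2K}$. Since $U$ is connected and $h$ is continuous and tends to zero at the origin, $\|h\|<\frac1{2K}\le\frac12$ throughout $U$. This gives \eqref{f_block_abs} on $U$, and \eqref{f_boot} then yields $\|h\|\le2K|\varepsilon|$.
\finish

\end{document}
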